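# Power Prediction in Large-scale Multiple Testing: Minimax Rates and Adaptation to Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot experiment gives $p$ z-scores $X_j\sim N(\mu_j,1)$, and we wish to predict the fraction of hypotheses that will be rejected when the sample size is multiplied by $n>1$. Sarkar (2010) proposed Fourier estimators for this problem. When a proportion $\epsilon=p^{-\beta}$ of the hypotheses is non-null, the bound given there for the mean squared error is $\epsilon^2(p\epsilon^2)^{-1/n}$, up to logarithms. Optimality and adaptation were left open.

We show that this rate can be improved by a power of $p$ for every $0<\beta<1/2$. Up to logarithms, the minimax risk is $\epsilon^2(p\epsilon^2)^{-\rho}$. The exponent $\rho$ is the value of an obstacle problem in the plane, and it rises from $1/n$ to $(4/\pi)\arctan(1/n)$ as $\beta$ goes from $0$ to $1/2$. One linear program attains this rate without knowledge of sparsity or smoothness. Without sparsity, we find the minimax risk up to constant factors, uniformly in $n$ bounded away from one.

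## 1 Introduction

Studies in genomics and imaging test thousands of hypotheses at once, often with few subjects. Before paying for a larger study, the investigator would like to know how many rejections it will produce. The expected fraction of rejections is the *positive rate* (PR), and the factor $n$ by which the sample grows is the *replication multiplicity*.

Sarkar (2010) stated two bounds on the mean squared error (MSE) of Fourier estimators of PR. For the class $\mathcal G_1$ of all effect distributions, Theorem 4.1 of that paper gives
$$MSE\le C n^2p^{-1/n}/\log^2p. \tag{1.1}$$
In the class $\mathcal G_2$, the non-null proportion $\epsilon_p$ is at most of order $p^{-\beta}$ and the effect density has smoothness $\alpha$. For this class, Theorem 4.2 of that paper gives
$$MSE\le Cn^2\,\epsilon_p^2(p\epsilon_p^2)^{-1/n}/\log^{2+\alpha(1-1/n)}p. \tag{1.2}$$
The estimator behind (1.2) needs $\epsilon_p$ and $\alpha$. Sarkar asked for the minimax risk over $\mathcal G_2$ and for an adaptive estimator. We obtain the following.

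- *A faster rate.* For $0<\beta<1/2$, the exponent $1/n$ in the worst case of (1.2) can be replaced by a number $\rho>1/n$. No smoothness is needed, and the bound is uniform over rejection thresholds.
- *Optimality and adaptation.* No estimator improves on $\rho$, for any fixed threshold and any $\alpha$. Our estimator uses none of the parameters of the class.
- *The exact order for $\mathcal G_1$.* At threshold $t$, the minimax risk has the order of (1.1) multiplied by $\sin^2(t\sqrt{\log p/n})+n/\log p$. Uniformly consistent prediction is possible exactly when $n=o(\log p)$.

The gain under sparsity has a simple source. Null statistics rarely fall at distances of order $\sqrt{\log p}$ from the origin, so the empirical distribution there is much more accurate than $p^{-1/2}$. The marginal distribution is analytic, and this accuracy carries information about effects near the origin.

§2 reviews earlier work. §3 describes the model and the estimator, §4 states the results, and §5 lists what remains open. The longer proofs are in §6.

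## 2 Review

PR is a linear functional of the mixing distribution in Gaussian deconvolution. Butucea and Comte (2009) and Pensky (2017) study Fourier estimators of such functionals. Pensky's rates for sparse mixtures depend on the effective sample size $p\epsilon_p^2$ in the same way as (1.2). Her general lower bound assumes that the target has a nonvanishing Fourier transform, which fails for PR. Faridani (2026) estimates the gain in PR at a polynomial rate while allowing for publication bias, and Vu and Faridani (2026) treat replication probabilities.

Donoho and Liu (1991) and Polyanskiy and Wu (2021) express the minimax risk of a linear functional through a modulus of continuity. The latter evaluate the modulus by complex analysis in several discrete problems, and our use of the maximum principle is in that spirit. Here the noise level varies polynomially in $p$ along the real line, which leads to an obstacle problem. The logarithmic limit on $n$ has an analogue in species prediction (Orlitsky, Suresh and Wu, 2016).

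Minimizing a functional over a confidence band goes back to Donoho (1988). Meinshausen and Rice (2006) and Cai, Jin and Low (2007) use variance-weighted bands to bound the non-null proportion. Brennan, Vinayak and Jamieson (2020) optimize over mixing distributions in a band to analyze pilot experiments. Our estimator borrows these ideas.

Our lower bounds perturb a heavy-tailed density, as in Cai and Jin (2010). In the sparse case we build the perturbation by the standard $\bar\partial$ method for constructing entire functions (Hörmander, 1990).

## 3 Methodology

### 3.1 Gaussian model

We use Sarkar's model. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. An unknown set $\mathcal F\subset\{1,\dots,p\}$ has $p\epsilon_p$ elements. The $X_j$ are independent, with density $\phi$ for $j\notin\mathcal F$ and density $g*\phi$ for $j\in\mathcal F$, where $g$ is an unknown density. Put $G=(1-\epsilon_p)\delta_0+\epsilon_pg$.

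The follow-up experiment rejects when a $N(\sqrt n\mu_j,1)$ statistic exceeds $t>0$ in absolute value. Thus
$$PR(t;n)=1-\int\Psi\,dG,\qquad \Psi(u)=\Phi(t-\sqrt nu)-\Phi(-t-\sqrt nu).$$
Throughout, we write
$$\tau=t/\sqrt n,\qquad \sigma^2=1-1/n,\qquad \hat f(\xi)=\int e^{i\xi u}f(u)\,du.$$
Then $\hat\Psi(\xi)=2\xi^{-1}\sin(\tau\xi)e^{-\xi^2/(2n)}$.

The class $\mathcal G_1$ places no restriction on $(\mathcal F,g)$. Fix $0\le\beta<1/2$, $\alpha\ge0$ and $\epsilon_0,A,\xi_0>0$, and let
$$\mathcal G(\beta)=\{\epsilon_p\le\epsilon_0p^{-\beta}\},\qquad
\mathcal G_2=\mathcal G(\beta)\cap\{|\xi|^\alpha|\hat g(\xi)|\le A\text{ for }|\xi|\ge\xi_0\}.$$
The minimax risk of a class is $\mathcal R(\mathcal G)=\inf_{\hat T}\sup_{\mathcal G}E[\hat T-PR(t;n)]^2$.

### 3.2 A linear programming approach for estimation

Let $p\ge3$ and $\eta=(\log p)/p$, and let $F_p$ be the empirical distribution function. Define
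$$B(x)=6\sqrt{\eta\min\{F_p(x),1-F_p(x)\}}+20\eta.$$
For a finite signed measure $\nu$, write $K_\nu(z)=\int\Phi(z-u)\,d\nu(u)$. In particular, $EF_p=K_G$ on $\mathbb R$. Consider the grid
$$\Gamma=\{0\}\cup\big\{X_j+k/p:\ 1\le j\le p,\ k\in\mathbb Z,\ |k|\le\lceil p\sqrt{2\log p}\,\rceil\big\}.$$
Among probability measures $Q$ on $\Gamma$, let $\tilde G$ solve
$$\text{maximize }Q(\{0\})\quad\text{subject to}\quad|K_Q(x)-F_p(x)|\le B(x)\ \text{ for all }x\in\mathbb R. \tag{3.1}$$
Ties are broken lexicographically, and $\tilde G=\delta_0$ if no $Q$ is feasible. The estimator is
$$\widetilde{PR}(t;n)=1-\int\Psi\,d\tilde G. \tag{3.2}$$

The function $K_Q$ is continuous and increasing, while $F_p$ and $B$ are constant between observations. The constraints therefore reduce to bounds on the $p$ numbers $K_Q(X_j)$, so (3.1) is a linear program of polynomial size. It does not involve $t$ or $n$.

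The analysis takes place in the complex plane, with $z=x+iy$. Since $\Phi(z)=\int_{-\infty}^x\phi(s+iy)\,ds$, the function $K_\nu$ is entire and
$$|K_\nu(z)|\le|\nu|(\mathbb R)\,e^{y^2/2}. \tag{3.3}$$
Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and put
$$(SK)(x)=\int K(x+iy)\phi_\sigma(y)\,dy.$$
A Gaussian integral gives $(S\phi)(x)=\sqrt n\phi(\sqrt nx)$, and hence $(S\Phi)(x)=\Phi(\sqrt nx)$. By Fubini's theorem,
$$\int\Psi\,d\nu=(SK_\nu)(\tau)-(SK_\nu)(-\tau). \tag{3.4}$$

## 4 Estimation of PR

Both of our lower bounds use the following form of Le Cam's method. It accounts for the fact that $\mathcal F$ is a fixed set.

**Lemma 4.1** *Let $0<\bar\epsilon\le1$ and let $g_0\pm h$ be densities. Put $f_0=(1-\bar\epsilon)\phi+\bar\epsilon g_0*\phi$ and $\Delta=\bar\epsilon|\int\Psi h|$. Suppose that*
$$p\bar\epsilon^2\int\frac{(h*\phi)^2}{f_0}\le\frac14,\qquad\frac{\bar\epsilon(1-\bar\epsilon)}p\le\frac{\Delta^2}{40}.$$
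*Then every estimator has MSE at least $\Delta^2/40$ at some model with $g=g_0\pm h$ and $\epsilon_p\le3\bar\epsilon/2$.*

**Proof:** Assume $\Delta>0$. Put each index in $\mathcal F$ independently with probability $\bar\epsilon$. The data are then i.i.d. with density $f_0\pm\bar\epsilon h*\phi$. Each joint law has $\chi^2$ divergence at most $e^{1/4}-1$ from $f_0^{\otimes p}$. The total variation distance between the two is therefore at most $\sqrt{e^{1/4}-1}<3/5$.

Let $\theta_\pm$ be the values of PR at $(\bar\epsilon,g_0\pm h)$. They differ by $2\Delta$, so for one of the signs $P(|\hat T-\theta_\pm|\ge\Delta)\ge1/5$. Also $|PR-\theta_\pm|\le|\epsilon_p-\bar\epsilon|$, and Chebyshev's inequality gives $P(|\epsilon_p-\bar\epsilon|>\Delta/2)\le1/10$.

Hence some set $\mathcal F$ has $|\epsilon_p-\bar\epsilon|\le\Delta/2\le\bar\epsilon/2$ and $P(|\hat T-PR|\ge\Delta/2\mid\mathcal F)\ge1/10$. □

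### 4.1 Estimating PR for $\mathcal G_1$

Sarkar's estimator uses the kernel $\tilde\omega(\xi)=(1+e^{\xi^2}/p)^{-1}$ and is
$$\widehat{PR}(\tilde\omega)=1-\frac1{2\pi p}\sum_{j=1}^p\int\tilde\omega(\xi)e^{\xi^2/2}\hat\Psi(\xi)\cos(\xi X_j)\,d\xi.$$

**Theorem 4.1** *Fix $t>0$ and $n_0>1$, and put*
$$\psi(p,n)=\frac{n^2p^{-1/n}}{\log^2p}\left\{\sin^2\Big(t\sqrt{\tfrac{\log p}n}\Big)+\frac n{\log p}\right\}.$$
*There are $c,C>0$, depending only on $t$ and $n_0$, such that for $n_0\le n\le\log p$,*
$$c\,\psi(p,n)\le\mathcal R(\mathcal G_1)\le\sup_{\mathcal G_1}MSE(\widehat{PR}(\tilde\omega))\le C\,\psi(p,n).$$
*For $n\ge\log p$, we have $\mathcal R(\mathcal G_1)\ge c$.*

The proof is in §6.1. The constant in (1.1) may depend on $n$, whereas these do not. The order in (1.1) is correct unless the cutoff frequency $\sqrt{\log p}$ is near a zero of $\hat\Psi$. At such a zero, the risk is smaller by the factor $n/\log p$.

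### 4.2 Estimating PR for $\mathcal G_2$

#### 4.2.1 The exponent

For $\lambda\ge0$ let
$$w(x)=\tfrac12+\min\{x^2/4,\ \lambda/2\}.$$
Let $\mathcal V_\lambda$ be the set of subharmonic functions $V$ on $\mathbb C$ such that
$$V(x+iy)\le y^2/2\ \text{ on }\mathbb C,\qquad V(x)\le-w(x)\ \text{ on }\mathbb R.$$
After taking logarithms and rescaling, the first constraint expresses (3.3) and the second expresses the width of the band $B$. Define
$$\rho(\lambda,n)=\inf_{V\in\mathcal V_\lambda}\ \inf_{y\in\mathbb R}\ \{y^2/\sigma^2-2V(iy)\}. \tag{4.1}$$
This is nondecreasing in $\lambda$.

**Lemma 4.2** *Fix $n>1$. Then $\rho(0,n)=1/n$, and for $\lambda>0$,*
$$\frac1n<\rho(\lambda,n)\le\frac{1+\lambda}n,\qquad 0\le\frac4\pi\arctan\frac1n-\rho(\lambda,n)\le\frac2{\pi^3\lambda}.$$
*In particular, $\rho<1$. As $\lambda\to0$, $\rho(\lambda,n)=(1+\lambda)/n-O(\lambda^{3/2})$.*

**Lemma 4.3** *The set $\mathcal V_\lambda$ has a largest element $V_*$, which is even in $x$ and in $y$. The function $W=y^2/2-V_*$ is bounded and satisfies $|W(z)-W(z')|\le C|z-z'|^{1/2}$. For each $n>1$ there is $y_0>0$ such that $V_*$ is harmonic near $iy_0$ and*
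$$\frac{y^2}{\sigma^2}-2V_*(x+iy)\ge\rho(\lambda,n)+\frac{(|y|-y_0)^2}{n-1}\quad\text{on }\mathbb C, \tag{4.2}$$
*with equality at $iy_0$.*

The proofs are in §6.4 and §6.5.

#### 4.2.2 Rate of MSE for PR

The following theorem is the main result.

**Theorem 4.2** *Fix $n>1$ and $0\le\beta<1/2$, and put*
$$\lambda=\frac\beta{1-2\beta},\qquad\rho=\rho(\lambda,n),\qquad r=2\beta+(1-2\beta)\rho.$$

*(a) There is $C=C(n,\beta,\epsilon_0)$ such that, for all large $p$, the estimator (3.2) satisfies*
$$\sup_{\mathcal G(\beta)}E\Big[\sup_{t>0}\big(\widetilde{PR}(t;n)-PR(t;n)\big)^2\Big]\le Cp^{-r}\log p.$$

*(b) For every $t>0$ and all $\alpha,A,\xi_0,\epsilon_0$, there is a constant $C'$ such that, for all large $p$,*
$$\mathcal R(\mathcal G_2)\ge p^{-r}(\log p)^{-C'}.$$

The proof is in §6.2 and §6.3. Since $\mathcal G_2\subset\mathcal G(\beta)$, both classes have minimax risk $p^{-r}$ up to logarithms, and (3.2) adapts to all of them.

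At $\epsilon_p\asymp p^{-\beta}$, the exponent of (1.2) is $2\beta+(1-2\beta)/n$. By Lemma 4.2, $r$ is strictly larger whenever $\beta>0$. For example, if $n=2$ and $\beta=0.4$, then $0.558<\rho<0.591$, where (1.2) has $0.5$.

Lemma 4.2 also gives $r=2\beta+(1-\beta)/n-O(\beta^{3/2})$ for small $\beta$. An oracle who knew $\mathcal F$ could apply Theorem 4.1 to the non-null statistics alone, and would obtain the exponent $2\beta+(1-\beta)/n$. To first order in $\beta$, ignorance of $\mathcal F$ therefore costs nothing in the exponent.

## 5 Further research

Theorem 4.2 determines the power of $p$ but not the power of $\log p$, which may depend on $\alpha$. It also leaves open whether adaptation has a logarithmic cost. At $\beta=0$, the bound in part (a) is weaker than Theorem 4.1 by logarithmic factors. Finally, we have no closed form for $\rho(\lambda,n)$ when $0<\lambda<\infty$.

## 6 Appendix

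### 6.1 Proof of Theorem 4.1

Put $M=\sqrt{(\log p)/n}$. Then $\sqrt\psi$ has the order of $e^{-M^2/2}M^{-2}(|\sin tM|+1/M)$.

*Upper bound.* Here $M\ge1$. The absolute bias is at most $(2\pi)^{-1}\int(1-\tilde\omega)|\hat\Psi|$. The standard deviation is at most $(2\pi)^{-1}p^{-1/2}\int\tilde\omega e^{\xi^2/2}|\hat\Psi|$. Both $1-\tilde\omega$ and $p^{-1/2}\tilde\omega e^{\xi^2/2}$ are bounded by $\min\{1,p^{-1/2}e^{\xi^2/2}\}$. Substituting $\xi=\sqrt ns$ gives
$$\sqrt{MSE}\le\frac4\pi e^{-M^2/2}\int_0^\infty\frac{|\sin ts|}s\,e^{-c_0|s^2-M^2|}\,ds,\qquad c_0=\tfrac12\min\{1,n_0-1\}.$$
The range $s<M/2$ contributes at most $tMe^{-3c_0M^2/4}\le CM^{-3}$ to the integral. For $s\ge M/2$, use $|\sin ts|\le|\sin tM|+t|s-M|$ and $|s^2-M^2|\ge M|s-M|$. This range contributes at most $CM^{-2}(|\sin tM|+1/M)$.

*Lower bound.* For $N\ge\max\{M,1\}$, set $b=\sqrt nN$, $\ell=N/\sqrt n$ and
$$a(u)=\frac\ell{\pi(\ell-iu)^2},\qquad g_0=|a|,\qquad h(u)=\tfrac12\operatorname{Re}\{e^{ibu}a(u)\}.$$
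Then $g_0$ is a Cauchy density. Closing the contour in the upper half-plane gives $\int h=0$, so $g_0\pm h$ are densities. A shift of contour gives
$$\int e^{ib(x+v)}a(x+v)\phi(v)\,dv=e^{ibx-b^2/2}\int a(x+v+ib)\phi(v)\,dv.$$
Since $|a(u+ib)|\le g_0(u)$ and $b^2\ge\log p$, we obtain $|h*\phi|\le\frac12p^{-1/2}g_0*\phi$. Lemma 4.1 therefore applies with $\bar\epsilon=1$.

Write $a(u)=(\ell/\pi)\int_0^\infty se^{-\ell s+isu}ds$ and substitute $v=\ell s$. This yields
$$\int\Psi h=\frac{e^{-N^2/2}}{\pi N^2}\int_0^\infty\sin\Big(tN+\frac{tv}N\Big)\frac{ve^{-2v-v^2/(2N^2)}}{1+v/N^2}\,dv.$$
The weight multiplying the sine has total mass bounded below by an absolute constant. It is $ve^{-2v}$ times a decreasing function, so after normalization its mean is at most $1$. Hence
$$\Delta\ge c\,e^{-N^2/2}N^{-2}(|\sin tN|-t/N). \tag{6.1}$$

Let $M_0=\max\{1,4t\}$. We choose $N$ in three cases.

- If $M\ge M_0$ and $|\sin tM|\ge2t/M$, take $N=M$.
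- If $M\ge M_0$ and $|\sin tM|<2t/M$, take $N=M+2\pi/M$. Then $N^2\le M^2+C$ and $|\sin tN|\ge\sin(2\pi t/M)-|\sin tM|\ge2t/M$.
- If $M<M_0$, take a fixed $N\ge M_0$ with $|\sin tN|=1$.

In the first two cases (6.1) gives $\Delta\ge c\sqrt\psi$. In the third it gives $\Delta\ge c$, which covers both $1\le M<M_0$ and $n\ge\log p$. □

### 6.2 Proof of Theorem 4.2(a)

Here and in §6.3, let $L^2=(1-2\beta)\log p$. Then
$$e^{-2L^2w(x/L)}=p^{2\beta-1}\max\{e^{-x^2/2},p^{-\beta}\},\qquad p^{-2\beta}e^{-\rho L^2}=p^{-r}. \tag{6.2}$$
By (4.2),
$$e^{L^2V_*(z/L)}\phi_\sigma(y)\le C\exp\Big\{-\frac{\rho L^2}2-\frac{(|y|-Ly_0)^2}{2(n-1)}\Big\}. \tag{6.3}$$

*The band.* Write $F=K_G$, $m=\min\{F,1-F\}$, $m_p=\min\{F_p,1-F_p\}$ and $d=|F_p-F|$. The variable $pF_p(x)$ is a sum of independent indicators, with variance at most $pm(x)$. Bernstein's inequality gives
$$P\big(d(x)>\sqrt{6\eta m(x)}+\eta\big)\le2p^{-3}.$$
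Apply this at the points where $F=k/p$, $1\le k<p$, and use monotonicity between them. With probability at least $1-2p^{-2}$,
$$d\le3\sqrt{\eta m}+5\eta\quad\text{on }\mathbb R. \tag{6.4}$$
The complementary event adds at most $2p^{-2}$ to the risk, so assume (6.4).

From $m\le m_p+d$ and $3\sqrt{\eta d}\le d/2+9\eta/2$, we get $d\le B-\eta$. From $m_p\le m+d$ and $m(x)\le\epsilon_p+e^{-x^2/2}$, we get
$$B(x)^2\le C\eta\max\{e^{-x^2/2},p^{-\beta}\}. \tag{6.5}$$

*Feasibility.* Move each $u\in\mathbb R$ to a nearest point of $\Gamma$, and let $Q$ be the image of $G$. Either $u$ moves by at most $1/p$, or it stays at distance at least $\sqrt{2\log p}$ from every observation throughout the move. In both cases each $\Phi(X_j-u)$ changes by at most $1/p\le\eta$.

Thus $Q$ is feasible in (3.1), and $\tilde G(\{0\})\ge Q(\{0\})\ge1-\epsilon_p$. The measure $\nu=\tilde G-G$ therefore has $|\nu|(\mathbb R)\le4\epsilon_p$, and $|K_\nu|\le2B$ on $\mathbb R$.

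*The error.* Let $D=C_1p^{-\beta}\sqrt{\log p}$, with $C_1$ large. By (3.3), (6.2) and (6.5), the function $L^{-2}\log|K_\nu(Lz)/D|$ belongs to $\mathcal V_\lambda$, unless $K_\nu\equiv0$. In either case,
$$|K_\nu(z)|\le De^{L^2V_*(z/L)}.$$
Integrating (6.3) gives $\sup_x|(SK_\nu)(x)|\le CDe^{-\rho L^2/2}$. By (3.4) and (6.2), the squared error is at most $Cp^{-r}\log p$ for all $t$ simultaneously. □

### 6.3 Proof of Theorem 4.2(b)

We construct an entire function whose size is close to $e^{L^2V_*(z/L)}$ near $z_0=iLy_0$, and then turn it into a perturbation of a density. Constants may depend on all fixed parameters, but not on $p$ or $z$.

We use Theorem 4.4.2 of Hörmander (1990) in one variable. *If $\varphi$ is subharmonic on $\mathbb C$ and $\int|\gamma|^2e^{-\varphi}<\infty$, then $\bar\partial v=\gamma$ has a solution with*
$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\gamma|^2e^{-\varphi}.$$
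The integrals are with respect to area.

*Step 1: an entire function.* Put $\delta=L^{-3}$ and
$$U(z)=(L^2-1)V_*(z/L)=L^2V_*(z/L)-\frac{y^2}{2L^2}+O(1). \tag{6.6}$$
By the Hölder bound in Lemma 4.3, both $U(z)$ and $L^2V_*(z/L)$ change by at most $\delta|y|+C$ when $z$ moves by at most $\delta$.

Take a smooth cutoff $\chi$ that equals $1$ on $|z-z_0|\le\delta/2$, vanishes for $|z-z_0|\ge\delta$, and has $|\bar\partial\chi|\le C/\delta$. Solve $\bar\partial v=\bar\partial\chi/(z-z_0)$ with $\varphi=2U$. Then
$$f=e^{U(z_0)}\{\chi-(z-z_0)v\}$$
is entire, and $\int|f|^2e^{-2U}(1+|z|^2)^{-3}\le L^C$. The function $v$ is holomorphic near $z_0$. Using the sub-mean inequality on discs of radius $\delta$, we obtain
$$f(z_0)=e^{U(z_0)},\qquad|f(z)|\le L^C(1+|z|)^3e^{U(z)+\delta|y|}. \tag{6.7}$$

*Step 2: removal of zeros.* The function $V_*$ is harmonic near $iy_0$. For a small $c>0$, we can therefore write $U=\operatorname{Re}H$ near the closure of the disc $\mathcal D=\{|z-z_0|<cL\}$. Here $H$ is holomorphic, $H(z_0)$ is real, and $H'''=O(1/L)$ on $\mathcal D$.

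Let $b$ be the finite Blaschke product for $\mathcal D$ whose zeros are those of $f$ in $\mathcal D$. Then $|b|=1$ on $\partial\mathcal D$, $|b|\ge1$ outside $\mathcal D$, and $0<|b(z_0)|\le1$. Replace $f$ by the entire function $b(z_0)f/b$. This preserves (6.7): outside $\mathcal D$ the modulus does not increase, and inside we apply the maximum principle to $fe^{-H}$.

Now $\log(fe^{-H})$ is holomorphic in $\mathcal D$, vanishes at $z_0$, and has real part at most $C\log L$. The Borel–Carathéodory inequality gives
$$f(z)=e^{H(z)+o(1)}\quad\text{uniformly for }|z-z_0|\le2\log L. \tag{6.8}$$

*Step 3: the value of the functional.* Let $\Theta(z)=H(z)+z^2/(2\sigma^2)$. Equality in (4.2) at $iy_0$ shows that
$$\partial_yV_*(iy_0)=y_0/\sigma^2,\qquad\kappa:=\sigma^{-2}-\partial_y^2V_*(iy_0)\ge1/(n-1).$$
Since $V_*$ is even in $x$ and harmonic near $iy_0$, it follows that $\Theta'(z_0)=O(1/L)$ and $\Theta''(z_0)=\kappa+O(L^{-2})$. Hence, uniformly for $|\zeta|\le2\log L$,
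$$\Theta(z_0+\zeta)=-\rho L^2/2-V_*(iy_0)+\kappa\zeta^2/2+o(1). \tag{6.9}$$
For a fixed integer $k$, to be chosen below, define
$$\Lambda(z)=\Big(z-z_0+\frac\tau{\kappa\sigma^2}\Big)\Big(\frac{z+z_0}{2z_0}\Big)^k\exp\Big\{-\frac{z^2-z_0^2}{8L^2}\Big\}f(z).$$
By (6.6) and (6.7),
$$|\Lambda(z)|\le L^C\exp\{L^2V_*(z/L)-|z|^2/(16L^2)\}. \tag{6.10}$$

For $x=\pm\tau$, split the integral $(S\Lambda)(x)$ into three ranges.

- The range $\big||y|-Ly_0\big|>\log L$ contributes $o(e^{-\rho L^2/2})$, by (6.3) and (6.10).
- The range $|y+Ly_0|\le\log L$ contributes at most $L^{C_0}(C\log L/L)^ke^{-\rho L^2/2}$, by (6.3) and (6.7). Here $C_0$ does not depend on $k$. We take $k>C_0$, so that this is also $o(e^{-\rho L^2/2})$.
- On $|y-Ly_0|\le\log L$, the second and third factors of $\Lambda$ are $1+o(1)$. We use (6.8), (6.9) and $\phi_\sigma(y)=(2\pi\sigma^2)^{-1/2}e^{(z-x)^2/(2\sigma^2)}$.

With $\zeta=x+is$ and a constant $c_1>0$, the result is
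$$(S\Lambda)(x)=c_1e^{-\rho L^2/2}e^{-xz_0/\sigma^2}\Big\{\int_{\mathbb R}\Big(\zeta+\frac\tau{\kappa\sigma^2}\Big)e^{\kappa\zeta^2/2-x\zeta/\sigma^2}ds+o(1)\Big\}.$$
The Gaussian integral equals
$$\sqrt{2\pi/\kappa}\;e^{-x^2/(2\kappa\sigma^4)}\,\frac{x+\tau}{\kappa\sigma^2}.$$
It vanishes at $x=-\tau$ and is a positive constant at $x=\tau$. Also $|e^{-xz_0/\sigma^2}|=1$.

Multiply $\Lambda$ by a constant of modulus one so that $(S\Lambda)(\tau)-(S\Lambda)(-\tau)$ is positive. Set $K(z)=\frac12\{\Lambda(z)+\overline{\Lambda(\bar z)}\}$. Then $K$ is real on $\mathbb R$, satisfies (6.10), and has $SK=\operatorname{Re}S\Lambda$ on $\mathbb R$. Consequently,
$$(SK)(\tau)-(SK)(-\tau)\ge ce^{-\rho L^2/2}. \tag{6.11}$$

*Step 4: deconvolution.* Let $J=K'$. Cauchy's estimate on discs of radius $\delta$ gives
$$|J(z)|\le L^C\exp\{L^2V_*(z/L)-|z|^2/(32L^2)\}. \tag{6.12}$$
In the Fourier integrals for $\hat J(\xi)$ and its derivatives, shift the contour to $\operatorname{Im}z=\xi$. Since $L^2V_*(z/L)\le y^2/2$,
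$$|\hat J^{(j)}(\xi)|\le L^Ce^{-\xi^2/2-\xi^2/(64L^2)},\qquad j=0,1,2.$$
Define a real function $h_0$ by $\hat h_0=e^{\xi^2/2}\hat J$. Then $\hat h_0$ and its first two derivatives are bounded by $L^Ce^{-\xi^2/(128L^2)}$. Therefore
$$|h_0(u)|\le\frac{L^C}{1+u^2},\qquad|\xi|^\alpha|\hat h_0(\xi)|\le L^C,\qquad h_0*\phi=J.$$
Since $K(\pm\infty)=0$, we have $\int h_0=0$ and $K=K_\nu$ for $d\nu=h_0\,du$. By (3.4) and (6.11), $\int\Psi h_0\ge ce^{-\rho L^2/2}$.

*Step 5: the two models.* Let $g_0$ be a fixed Cauchy density, wide enough that $|\xi|^\alpha|\hat g_0(\xi)|\le A/2$ for $|\xi|\ge\xi_0$. Put
$$\bar\epsilon=\tfrac12\min\{\epsilon_0,1\}p^{-\beta},\qquad h=L^{-C_2}h_0.$$
For a large constant $C_2$, the functions $g_0\pm h$ are densities that meet the smoothness condition of $\mathcal G_2$. The marginal density in Lemma 4.1 satisfies
$$f_0(x)\ge c\max\{e^{-x^2/2},p^{-\beta}\}/(1+x^2).$$
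By (6.2), (6.12) and $V_*\le-w$ on $\mathbb R$,
$$p\bar\epsilon^2\int\frac{(h*\phi)^2}{f_0}\le L^{C-2C_2}\int(1+x^2)e^{-x^2/(16L^2)}dx\le\frac14,$$
after increasing $C_2$ if necessary.

Finally, $\Delta^2\ge L^{-C}p^{-r}$. This exceeds $40/p$ for large $p$, because $r<1$. Lemma 4.1 completes the proof. □

### 6.4 Proof of Lemma 4.2

We use standard facts on subharmonic functions (Ransford, 1995). The Poisson kernel for the lower edge of the strip $0<y<1$ is
$$P_y(s)=\frac{\sin\pi y}{2(\cosh\pi s-\cos\pi y)},\qquad\int P_y=1-y.$$
Each $V\in\mathcal V_\lambda$ is bounded above on horizontal strips. The maximum principle therefore gives, for $0<y<b$,
$$V(x\pm iy)\le\frac{by}2-\int P_{y/b}(s)\,w(x+bs)\,ds. \tag{6.13}$$
Completing the square, we find
$$\frac{y^2}{\sigma^2}-2V(\pm iy)\ge\frac{b^2}n+\frac{(y-b\sigma^2)^2}{\sigma^2}+\int P_{y/b}(s)\{2w(bs)-b^2\}\,ds. \tag{6.14}$$
The left side is at least $1$ at $y=0$, and at least $b^2/(n-1)$ for $y\ge b$.

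*Comparison with $1/n$.* Take $b=1$. The integral in (6.14) is nonnegative and continuous in $y$. When $\lambda>0$, it is positive at $y=\sigma^2$. Thus $\rho\ge1/n$, with strict inequality when $\lambda>0$.

*Comparison with $(1+\lambda)/n$.* Take $b=\sqrt{1+\lambda}$. The function $b|y|-b^2/2$ belongs to $\mathcal V_\lambda$ and gives $\rho\le b^2/n$.

For the other direction, note that $2w(x)-b^2=-(\lambda-x^2/2)_+$, and let $\lambda$ be small. If $y<\sigma^2/2$, the square term in (6.14) exceeds $\lambda$ and absorbs the integral. If $y\ge\sigma^2/2$, the kernel is bounded and the integral is $O(\lambda^{3/2})$. Hence $\rho\ge(1+\lambda)/n-O(\lambda^{3/2})$.

*The arctangent upper bound.* The map $z=\sqrt{8/\pi}\,\sinh(s+i\theta)$ sends the strip $0<\theta<\pi/4$ conformally onto
$$\Omega=\{0<y<\sqrt{x^2+4/\pi}\}.$$
On the closure of $\Omega$, define
$$V_\infty=\frac{y^2-x^2}4-\frac12+\frac{2\theta+\cosh2s\,\sin2\theta}\pi.$$
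This is harmonic in $\Omega$. Since $|z|^2/4=(\cosh2s-\cos2\theta)/\pi$,
$$\frac{y^2}2-V_\infty=\frac1\pi\Big\{(1-\sin2\theta)\cosh2s+\Big(\frac\pi2-2\theta\Big)-\cos2\theta\Big\}\ge0. \tag{6.15}$$
The right side and its gradient vanish at $\theta=\pi/4$. Extend $V_\infty$ by $y^2/2$ above $\Omega$, and then evenly in $y$.

The extension is $C^1$ across the hyperbola, and its upward derivative on the real axis is positive. It is therefore subharmonic. Since $V_\infty(x)=-1/2-x^2/4$, it belongs to every $\mathcal V_\lambda$.

On the imaginary axis, for $0\le\theta\le\pi/4$,
$$\frac{y^2}{\sigma^2}-2V_\infty(iy)=1+\frac4\pi\Big\{\frac{n+1}{n-1}\sin^2\theta-\sin\theta\cos\theta-\theta\Big\}.$$
At $\tan\theta=(n-1)/(n+1)$ this equals $1-4\theta/\pi=(4/\pi)\arctan(1/n)$, which proves the upper bound. Differentiation shows that this is the minimum on the segment. It is also the minimum on the whole axis, since above $\Omega$ the left side is $y^2/(n-1)$.

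*The arctangent lower bound.* Let $V\in\mathcal V_\lambda$. In the coordinates $(s,\theta)$, the function $V-V_\infty$ is subharmonic on a strip of width $\pi/4$. It is nonpositive on the upper edge. On the lower edge it is at most $(2/\pi)(\sinh^2s-v_0)_+$, where $v_0=\pi\lambda/4$.

By (6.15), $V-V_\infty\le Ce^{2|s|}$ inside the strip, which is below the critical growth $e^{4|s|}$. The Phragmén–Lindelöf principle therefore bounds $V-V_\infty$ by the Poisson integral of these boundary bounds. The Poisson kernel satisfies
$$\frac2\pi\,\frac{\sin4\theta}{\cosh4s-\cos4\theta}\le\frac2{\pi|\sinh4s|}.$$
Substituting $v=\sinh^2s$, we get
$$V(iy)-V_\infty(iy)\le\frac1{\pi^2}\int_{v_0}^\infty\frac{v-v_0}{v(1+v)(1+2v)}\,dv\le\frac1{4\pi^2v_0}=\frac1{\pi^3\lambda}.$$
This bound is immediate at $y=0$ and above $\Omega$, and it holds for negative $y$ by reflection. Inserting it in (4.1) finishes the proof. □

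### 6.5 Proof of Lemma 4.3

*Existence.* The function $w$ is bounded and Lipschitz, and $\int s^2P_y(s)\,ds\le Cy$. Hence $|P_y*w-w|\le C\sqrt y$. By (6.13) with $b=1$, every $V\in\mathcal V_\lambda$ satisfies
$$V(x+iy)\le\min\big\{|y|-\tfrac12,\ -w(x)+C\sqrt{|y|}\big\},\qquad|y|<1. \tag{6.16}$$
Let $V_*$ be the supremum of $\mathcal V_\lambda$. Its upper semicontinuous regularization is subharmonic, and lies in $\mathcal V_\lambda$ by (6.16). So $V_*$ is itself the largest element. It is even in each variable by symmetry.

The function $y^2/2-w(x)$ is a maximum of two subharmonic functions and belongs to $\mathcal V_\lambda$. Thus $0\le W(x+iy)\le w(x)$. With (6.16), this gives
$$|W(x+iy)-w(x)|\le C\sqrt{|y|}. \tag{6.17}$$
If $y>0$ and $W(z)>0$, the Poisson modification of $V_*$ on a small disc about $z$ remains in $\mathcal V_\lambda$. So $V_*$ is harmonic near such points. By (6.16), they include the strip $0<y<1$.

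*Horizontal comparison.* For $a>0$, replace $V_*(z)$ by $\max\{V_*(z),V_*(2a-\bar z)\}$ on the half-plane $x<a$. The result is subharmonic by the gluing lemma. It lies in $\mathcal V_\lambda$, because $w(2a-x)\ge w(x)$ for $x<a$. Maximality and evenness now give
$$V_*(x+iy)\le V_*(iy)\quad\text{for all }x,y. \tag{6.18}$$

*Convexity of $W$ in $y$.* The function $V_*+P_y*w$ is bounded and harmonic on $0<y<1$, and it vanishes on $y=0$. By odd reflection and interior derivative estimates, its second derivative in $x$ is $O(y)$ as $y\to0$, uniformly in $x$. Also $w''\le1/2$ in the sense of distributions. Hence, for a small $y_1>0$,
$$\partial_y^2V_*=-\partial_x^2V_*\le\tfrac12+O(y)\le1\quad\text{on }0<y<3y_1.$$
For $0<d<y_1$, put
$$V_d(z)=\tfrac12\{V_*(z+id)+V_*(z-id)-d^2\}.$$
This function is subharmonic and at most $y^2/2$. It is at most $V_*$ on $y_1\le y\le2y_1$. Replacing $V_*$ by $\max\{V_*,V_d\}$ on $y>y_1$ therefore gives an element of $\mathcal V_\lambda$, and so $V_d\le V_*$ there.

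This is the midpoint convexity inequality for $W$ in $y$. Since $W$ is bounded, it is convex for $y>y_1$. We have already shown convexity on $(0,3y_1)$, and (6.17) gives continuity at $0$. Thus $W$ is convex in $y\ge0$.

*The Hölder bound.* A bounded convex function on $[0,\infty)$ is nonincreasing, and its increments are largest in absolute value at $0$. So (6.17) gives the Hölder bound in $y$. If $c$ is the Lipschitz constant of $w$, then $V_*(z+s)-c|s|$ belongs to $\mathcal V_\lambda$ for every real $s$. Hence $W$ is Lipschitz in $x$. Since $W$ is bounded, the stated bound follows.

*The minimizer.* Put
$$q(y)=y^2/\sigma^2-2V_*(iy)=y^2/(n-1)+2W(iy).$$
This function is strongly convex on $[0,\infty)$, and its minimum is $\rho$. The minimizer $y_0$ is positive, because $q(0)=1>\rho$ by Lemma 4.2. Strong convexity, evenness and (6.18) give (4.2).

It remains to show that $W(iy_0)>0$. Suppose that $W(iy_0)=0$. We have
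$$2V_*(x+iy)\le\min\{y^2,\ y^2/\sigma^2-\rho\},$$
and both terms on the right equal $2V_*(iy_0)$ at $y=y_0$. Their slopes there differ. The mean of the right side over a circle of radius $s$ about $iy_0$ is therefore $2V_*(iy_0)-cs+O(s^2)$ for some $c>0$. This contradicts the sub-mean inequality. Hence $W(iy_0)>0$, and $V_*$ is harmonic near $iy_0$. □
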